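\documentclass{siamltex}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\GL}{\mathrm{GL}}

\begin{document}

\title{A Floquet theorem for multi-input linear control systems and a criterion for global flatness of quasi-affine systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract: }Consider a time-varying linear control system with smooth coefficients and at least two unconstrained inputs, which satisfies the Silverman--Meadows rank condition of some fixed order at all times. Then both coefficient matrices can be made constant by an invertible transformation of states and controls involving finitely many of their derivatives. The transformation has no singularities and is given by a universal formula in the coefficients, so it inherits their periodicity, quasi-periodicity, and analyticity. For one input the statement fails, and the exact obstruction is determined. The proof works over every commutative real differential algebra and gives a differential analogue of the Quillen--Suslin theorem on monic rows. It follows that every analytic $T$-periodic system with at least two inputs, controllable or not, becomes autonomous under a $2T$-periodic transformation of this kind. Furthermore, a smooth quasi-affine system, with unconstrained additive controls and multiplicative controls in an open convex set, is globally flat if and only if the rank condition of some fixed order holds along all smooth multiplicative controls.

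\textbf{Key words. }periodic linear control system, Floquet theory, flatness, quasi-affine control system, Quillen--Suslin theorem

\textbf{AMS subject classification.} 93B17, 93B25, 93B05, 16S32

\section{Introduction}

We ask when a time-varying linear control system can be transformed into an autonomous one, and we apply the answer to quasi-affine control systems. The linear systems are
\begin{equation}
\dot{x}(t)=A(t)x(t)+B(t)u(t),\quad x(t)\in\R^{d},\ u(t)\in\R^{m}, \label{sys}
\end{equation}
with smooth coefficients and smooth, unconstrained controls. For periodic coefficients, Floquet's theorem makes $A$ constant. In their work on control sets of periodic systems, Colonius, Santana, and Setti \cite{CSS} point out that this gives no Floquet theorem for control systems, because the coordinate change leaves $B$ time dependent. State feedback does not remove the difficulty, since it preserves the rank of $B(t)$. For quasi-periodic coefficients, a quasi-periodic coordinate change cannot even make $A$ constant, in general; cf. Eliasson \cite{Eli}.

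We admit the transformations used in the theory of flatness (cf. Fliess, L\'{e}vine, Martin, and Rouchon \cite{FLMR}). In the linear case they are
\begin{equation}
\binom{x(t)}{u(t)}=\sum_{k=0}^{r}G_{k}(t)\frac{d^{k}}{dt^{k}}\binom{y(t)}{w(t)}, \label{trafo}
\end{equation}
and they are required to have an inverse of the same form. Put
\begin{equation}
\nabla h:=Ah-\dot{h},\quad K_{N}:=(B,\nabla B,\ldots,\nabla^{N}B),\quad\Delta_{N}:=\det(K_{N}K_{N}^{\top}). \label{KN}
\end{equation}
The controllability condition of Silverman and Meadows \cite{SM} of order $N$ is $\Delta_{N}(t)>0$. If (\ref{trafo}) turns (\ref{sys}) into a controllable autonomous system, this condition must hold for some $N$ and all $t$.

Our main result is the converse for $m\geq2$, in a strong form. The matrices $G_{k}$ can be chosen as fixed polynomials in $1/\Delta_{N}$ and finitely many derivatives of $A$ and $B$. These polynomials depend only on $d$, $m$, $N$, and the chosen autonomous system. No differential equation has to be solved, hence no small divisors occur, and the ranks of $K_{0},\ldots,K_{N-1}$ may vary arbitrarily. In particular, every controllable analytic quasi-periodic system with $m\geq2$ is equivalent to an autonomous system by an analytic transformation with the same frequencies. For $m=1$, equivalence to a controllable autonomous system holds if and only if $\det K_{d-1}$ has no zeros.

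Since the formula is universal, the coefficients may also be driven by further controls. This is the case for the quasi-affine systems
\begin{equation}
\dot{x}(t)=A(v(t))x(t)+B(v(t))u(t) \label{qa}
\end{equation}
introduced in \cite{CSS}. For smooth $A$ and $B$, unconstrained $u$, and $v$ in an open convex set, we show that (\ref{qa}) has a globally defined flat output if and only if there is $N$ with $\Delta_{N}>0$ along every smooth $v$. This holds for all $m\geq1$. Thus for these nonlinear systems there is no need to switch between flat outputs at apparent singularities, as is done in Kaminski, L\'{e}vine, and Ollivier \cite{KLO}.

Normal forms for (\ref{sys}) are classical under constant rank assumptions (Silverman \cite{Sil}, Brunovsk\'{y} \cite{Bru}), and over differential fields, where poles are allowed (Fliess \cite{Fli}). Malrait, Martin, and Rouchon \cite{MMR} treat singular times by adding a dynamic compensator. The closest results are due to Quadrat and Robertz \cite{QR07,QR10}. Building on Stafford's theorem \cite{Sta78}, they prove flatness without singularities for controllable systems with at least two inputs whose coefficients are polynomials or power series in $t$. The exceptional role of one input is known from their work and from Stafford \cite{Sta85}. The general cancellation theorem for Noetherian rings (McConnell and Robson \cite[Chapter 11]{MR}) applies when $m$ exceeds the Krull dimension of the ring of differential operators. It covers controllable analytic periodic systems, but its bound depends on the ring, and it does not apply to smooth coefficients or to the coefficients arising from (\ref{qa}). For time-invariant systems over a commutative ring, the corresponding statement follows from the theorem of Quillen and Suslin on monic polynomials; cf. Quillen \cite{Qui}, Lam \cite{Lam}, and Khargonekar \cite{Kha}. We prove that two inputs suffice over every commutative real differential algebra, with no finiteness assumption. To our knowledge this is new.

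The proof adapts Quillen's patching argument, in the form due to Vaserstein (cf. \cite{Lam}). In the commutative case that argument ends by setting the polynomial variable equal to zero, which is impossible for $d/dt$. Instead we join the system to an algebraic equation by the deformation $\mu^{2}(\dot{x}-Ax)=x+Bu$, where $\mu$ is a differential indeterminate. Note that (\ref{trafo}) does not preserve a bounded control range, so our results do not replace the description of the control sets in \cite{CSS}. We also give no explicit bound for the order $r$.

The paper is organized as follows. Section \ref{Section2} sets up the algebraic framework. Section \ref{Section3} analyzes the deformed system over local rings. In Section \ref{Section4}, Theorem \ref{Theorem_main} characterizes the systems over a differential algebra which are equivalent to a controllable autonomous system. Section \ref{Section5} derives the universal formula, Theorem \ref{Theorem_universal}, and the Floquet theorem for analytic periodic systems, Theorem \ref{Theorem_Floquet}. Section \ref{Section6} gives two scalar examples. In Section \ref{Section7}, Theorem \ref{Theorem_qa} characterizes global flatness of quasi-affine systems.

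\textbf{Notation:} Smooth means $C^{\infty}$. The standard basis vectors are $e_{1},\ldots,e_{d}$, and $J_{d}$ is the $d\times d$ matrix with $J_{d}e_{1}=0$ and $J_{d}e_{i+1}=e_{i}$. The columns of $B$ are $b_{1},\ldots,b_{m}$.

\section{Preliminaries\label{Section2}}

In this section we describe control systems by matrices of differential operators and collect some elementary facts about them.

A \emph{differential algebra} is a commutative $\R$-algebra $\cR$ with unit, together with an $\R$-linear derivation $f\mapsto f^{\prime}$. The ring $\cR[\partial]$ consists of the operators $\sum_{k}f_{k}\partial^{k}$, multiplied according to $\partial f=f\partial+f^{\prime}$. Every operator can also be written uniquely with its coefficients on the right. A homomorphism of differential algebras induces a homomorphism of the operator rings.

For a maximal ideal $\fm$ of $\cR$, the localization $\cR_{\fm}$ is a differential algebra by the quotient rule. Here $\fm$ need not be invariant under the derivation. The algebra $\cR\{\mu\}$ of differential polynomials is the polynomial ring over $\cR$ in the variables $\mu,\mu^{\prime},\mu^{\prime\prime},\ldots$, and similarly for several indeterminates. Substituting for $\mu$ any element of a differential $\cR$-algebra is a homomorphism of differential algebras.

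With a pair $(A,B)\in\cR^{d\times d}\times\cR^{d\times m}$, $d,m\geq1$, we associate the operator matrix
\[
M(A,B):=(\partial-A,\ -B)\in\cR[\partial]^{d\times(d+m)}.
\]

\begin{definition}
Two pairs $(A,B)$ and $(\tilde{A},\tilde{B})$ of the same size are equivalent over $\cR$ if $P\,M(A,B)\,G=M(\tilde{A},\tilde{B})$ for some $P\in\GL_{d}(\cR[\partial])$ and $G\in\GL_{d+m}(\cR[\partial])$. A matrix $M\in\cR[\partial]^{d\times n}$ is completable if $MG=(I_{d},0)$ for some $G\in\GL_{n}(\cR[\partial])$.
\end{definition}

If $\cR$ consists of smooth functions of $t$, the matrix $G$ of an equivalence is a transformation (\ref{trafo}) which maps the solutions of one system bijectively onto those of the other.

If $PMG=(I_{d},0)$ with $P$ and $G$ invertible, then $MG\,\mathrm{diag}(P,I_{n-d})=(I_{d},0)$. Hence completability is preserved under multiplication by invertible matrices on either side. Two completable matrices of the same size differ by an invertible factor on the right.

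Define $\nabla h:=Ah-h^{\prime}$ for $h\in\cR^{d}$, and $K_{N}$ as in (\ref{KN}). The pair $(A,B)$ satisfies the \emph{rank condition} if, for some $N$, the columns of $K_{N}$ generate the $\cR$-module $\cR^{d}$. This holds if $\Delta_{N}$ is a unit. A vector $b\in\cR^{d}$ is \emph{cyclic} if $\det(b,\nabla b,\ldots,\nabla^{d-1}b)$ is a unit.

\begin{lemma}
\label{Lemma_rank}The right module $\cR[\partial]^{d}/(\partial-A)\cR[\partial]^{d}$ can be identified with $\cR^{d}$, where $f\in\cR$ acts by multiplication and $\partial$ acts by $\nabla$. The matrix $M(A,B)$ is right invertible if and only if the rank condition holds.
\end{lemma}

\begin{proof}
For $h\in\cR^{d}$, regarded as a column of operators of order zero,
\begin{equation}
(\partial-A)h=h\partial-\nabla h. \label{basic}
\end{equation}
Hence $\sum_{k}h_{k}\partial^{k}$ is congruent to $\sum_{k}\nabla^{k}h_{k}\in\cR^{d}$. This representative is unique, since every nonzero element of $(\partial-A)\cR[\partial]^{d}$ has order at least one. This proves the first assertion. Now $M(A,B)$ is right invertible if and only if the columns of $B$ generate the quotient, and the submodule they generate is the $\cR$-span of all $\nabla^{k}b_{j}$.
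\end{proof}

\begin{lemma}
\label{Lemma_columns}Let $M\in\cR[\partial]^{d\times n}$.

(i) If some columns of $M$ form a right invertible matrix, then any other column may be replaced by an arbitrary column without affecting completability.

(ii) Suppose that a column of $M$ equals $fe_{i}$ with a unit $f\in\cR$. If $d=1$, or if deleting this column and row $i$ gives a completable matrix, then $M$ is completable.
\end{lemma}

\begin{proof}
In (i), the difference between the new and the old column is a right linear combination of the distinguished columns, so the replacement is an invertible column operation. In (ii), adding right multiples of $fe_{i}$ to the other columns clears the rest of row $i$ and leaves the other rows unchanged. Up to permutations the result is block diagonal, with completable blocks.
\end{proof}

For $P\in\GL_{d}(\cR)$, $Q\in\GL_{m}(\cR)$, and $F\in\cR^{m\times d}$, the \emph{static transformation}
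\begin{equation}
\tilde{A}=\left(P^{\prime}+P(A+BF)\right)P^{-1},\quad\tilde{B}=PBQ \label{static}
\end{equation}
is an equivalence, since
\[
P\,M(A,B)\begin{pmatrix}P^{-1}&0\\ FP^{-1}&Q\end{pmatrix}=M(\tilde{A},\tilde{B}).
\]
The next lemma is the normal form of Silverman \cite{Sil}.

\begin{lemma}
\label{Lemma_chain}If $b_{1}$ is cyclic, there is a static transformation with $\tilde{A}=J_{d}$ and $\tilde{b}_{1}=e_{d}$.
\end{lemma}

\begin{proof}
Let $c_{1}$ be the row with $c_{1}\nabla^{k}b_{1}=\delta_{k,d-1}$ for $0\leq k\leq d-1$, and put $c_{i+1}:=c_{i}^{\prime}+c_{i}A$. From $c_{i+1}h=(c_{i}h)^{\prime}+c_{i}\nabla h$ one obtains by induction $c_{i}\nabla^{k}b_{1}=\delta_{i+k,d}$ for $i+k\leq d$. Hence the matrix $P$ with rows $c_{1},\ldots,c_{d}$ is invertible and $Pb_{1}=e_{d}$. Let $F$ have first row $-c_{d+1}$ and all other rows zero. Then $P^{\prime}+P(A+BF)$ has the rows $c_{2},\ldots,c_{d},0$, so it equals $J_{d}P$. Take $Q=I_{m}$.
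\end{proof}

\section{The deformed system\label{Section3}}

For a pair $(A,B)$ over $\cR$ we define
\begin{equation}
M_{\mu}(A,B):=\left(\mu^{2}(\partial-A)-I_{d},\ -B\right)\in\cR\{\mu\}[\partial]^{d\times(d+m)}. \label{deform}
\end{equation}
Substituting $\mu=1$ gives $M(A+I_{d},B)$, and substituting $\mu=0$ gives the completable matrix $(-I_{d},-B)$. In this section we show that (\ref{deform}) is completable when $\cR$ is local, $m\geq2$, and the rank condition holds. The first step is valid for all $\cR$ and all $m$.

\begin{lemma}
\label{Lemma_right}If $(A,B)$ satisfies the rank condition, then $M_{\mu}(A,B)$ is right invertible over $\cR\{\mu\}[\partial]$.
\end{lemma}

\begin{proof}
Write $\mathcal{S}:=\cR\{\mu\}$ and $\lambda:=\mu^{2}$. Let $\cM$ be the set of all $h\in\mathcal{S}^{d}$ which lie in the right $\mathcal{S}[\partial]$-module generated by the columns of $M_{\mu}(A,B)$. It is an $\mathcal{S}$-module containing the $b_{j}$, and we have to show that $\cM=\mathcal{S}^{d}$. By (\ref{basic}),
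\[
\left(\lambda(\partial-A)-I_{d}\right)h=(\lambda h)\partial-(h+\lambda\nabla h),\quad h\in\mathcal{S}^{d}.
\]
Thus $\lambda h\in\cM$ implies $h+\lambda\nabla h\in\cM$. For $h=\lambda^{k}g$ with $k\geq0$ and $g\in\mathcal{S}^{d}$ this reads
\begin{equation}
\lambda^{k+1}g\in\cM\quad\Longrightarrow\quad(1-k\lambda^{\prime})\lambda^{k}g+\lambda^{k+1}\nabla g\in\cM. \label{step}
\end{equation}
In particular, $\lambda^{k}g\in\cM$ implies $\lambda^{k+1}\nabla g\in\cM$. Hence $\lambda^{k}\nabla^{k}b_{j}\in\cM$ for all $k$ and $j$, and the rank condition yields $\lambda^{N}\mathcal{S}^{d}\subset\cM$.

Now we lower the exponent. Suppose that $\lambda^{k+1}\mathcal{S}^{d}\subset\cM$ and let $g\in\mathcal{S}^{d}$. Then (\ref{step}) gives $(1-k\lambda^{\prime})\lambda^{k}g\in\cM$. Since $\lambda^{\prime}=2\mu\mu^{\prime}$,
\[
(1+k\lambda^{\prime})(1-k\lambda^{\prime})+4k^{2}(\mu^{\prime})^{2}\lambda=1.
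\]
Multiplying this identity by $\lambda^{k}g$ shows that $\lambda^{k}g\in\cM$. After $N$ steps we arrive at $\cM=\mathcal{S}^{d}$.
\end{proof}

\begin{remark}
The square in (\ref{deform}) is needed. The scalar pair $(0,t^{2})$ over $\R[t]$ satisfies the rank condition, but the row $(t\partial-1,-t^{2})$ is not right invertible. Indeed, for all smooth $x$ and $u$ the derivative of $t\dot{x}-x-t^{2}u$ vanishes at $t=0$.
\end{remark}

The following lemma uses a specialization argument going back to Ritt (cf. Kolchin \cite{Kol}). Assertion (ii) is a version of the cyclic vector lemma; cf. Katz \cite{Katz}.

\begin{lemma}
\label{Lemma_generic}Let $\cR$ be local with maximal ideal $\fm$, and suppose that $\tau^{\prime}\notin\fm$ for some $\tau\in\cR$. Let $(A,B)$ satisfy the rank condition.

(i) There is $f\in\cR^{m}$ such that $f_{1}$ is a unit and the single-input pair $(A,Bf)$ satisfies the rank condition.

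(ii) There is a cyclic vector $g\in\cR^{d}$.
\end{lemma}

\begin{proof}
The residue field $\F:=\cR/\fm$ contains $\R$.

\textbf{Claim.} If $\varphi\in\cR\{y_{1},\ldots,y_{l}\}$ has a coefficient outside $\fm$, then there are $f_{1},\ldots,f_{l}\in\cR$ with $\varphi(f_{1},\ldots,f_{l})\notin\fm$.

Let $r$ bound the order of the derivatives in $\varphi$, and take $f_{j}=\sum_{i=0}^{r}\alpha_{ji}\tau^{i}$ with real $\alpha_{ji}$. The vector $(f_{j},f_{j}^{\prime},\ldots,f_{j}^{(r)})$ is obtained from $(\alpha_{j0},\ldots,\alpha_{jr})$ by applying the Wronskian matrix of $1,\tau,\ldots,\tau^{r}$. Its determinant is $(\tau^{\prime})^{r(r+1)/2}\prod_{i=0}^{r}i!$, which is not in $\fm$. Hence, modulo $\fm$, the value $\varphi(f_{1},\ldots,f_{l})$ is a nonzero polynomial over $\F$ in the $\alpha_{ji}$. Since $\R$ is infinite, it does not vanish for all real $\alpha_{ji}$. This proves the claim.

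(i) Put $b:=\sum_{j}y_{j}b_{j}$ with differential indeterminates $y_{j}$, and
\[
\beta_{j}(z):=\sum_{k\geq0}(\nabla^{k}b_{j}\bmod\fm)\frac{z^{k}}{k!}\in\F[[z]]^{d},\quad\eta_{j}(z):=\sum_{k\geq0}(-1)^{k}y_{j}^{(k)}\frac{z^{k}}{k!}.
\]
The rule $\nabla(yh)=y\nabla h-y^{\prime}h$ gives
\[
\sum_{k\geq0}(\nabla^{k}b\bmod\fm)\frac{z^{k}}{k!}=\sum_{j=1}^{m}\eta_{j}(z)\beta_{j}(z).
\]
The series $\xi\beta_{j}$, where $\xi\in\F^{1\times d}$ and $1\leq j\leq m$, lie in a finite dimensional space. Hence there is $\ell$ such that each of them is zero or vanishes at $z=0$ to order less than $\ell$. Assign values in $\F$ to the variables $y_{j}^{(k)}$ so that $\eta_{j}(z)=z^{(j-1)\ell}$.

Let $\xi\neq0$. By the rank condition there is a smallest $j$ with $\xi\beta_{j}\neq0$. The corresponding term of $\sum_{i}z^{(i-1)\ell}\xi\beta_{i}$ has order less than $j\ell$, and all later terms have order at least $j\ell$. So the sum is not zero. Thus, for the assigned values, the vectors $\nabla^{k}b$ span $\F^{d}$. Consequently some determinant $\psi:=\det(\nabla^{k_{1}}b,\ldots,\nabla^{k_{d}}b)$ has a coefficient outside $\fm$. Apply the claim to $\varphi=y_{1}\psi$, and recall that elements outside $\fm$ are units.

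(ii) Let $y=(y_{1},\ldots,y_{d})^{\top}$. The vector $\nabla^{k}y$ is $(-1)^{k}y^{(k)}$ plus terms with lower derivatives. Hence values can be assigned successively to $y,y^{\prime},\ldots,y^{(d-1)}$ so that $\nabla^{k}y\equiv e_{k+1}$ modulo $\fm$ for $k<d$. Therefore the claim applies to $\varphi=\det(y,\nabla y,\ldots,\nabla^{d-1}y)$.
\end{proof}

\begin{proposition}
\label{Proposition_local}Let $\cR$ be local, let $m\geq2$, and let $(A,B)$ satisfy the rank condition. Then $M_{\mu}(A,B)$ is completable over $\cR\{\mu\}[\partial]$.
\end{proposition}

\begin{proof}
For a static transformation (\ref{static}) one has
\[
P\,M_{\mu}(A,B)\begin{pmatrix}P^{-1}&0\\ \mu^{2}FP^{-1}&Q\end{pmatrix}=M_{\mu}(\tilde{A},\tilde{B}),
\]
so we may apply static transformations freely. We first reduce to the case that $b_{1}$ is cyclic. Let $\fm$ be the maximal ideal and $\F=\cR/\fm$.

\textbf{Case 1.} There is $\tau\in\cR$ with $\tau^{\prime}\notin\fm$. Take $f$ and $g$ from Lemma \ref{Lemma_generic}. After the change of inputs $Q=(f,e_{2},\ldots,e_{m})$, the pair $(A,b_{1})$ satisfies the rank condition. By Lemma \ref{Lemma_right} the first $d+1$ columns of $M_{\mu}(A,B)$ form a right invertible matrix. By Lemma \ref{Lemma_columns}(i) we may replace $b_{2}$ by $g$. Then we interchange the first two inputs.

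\textbf{Case 2.} One has $f^{\prime}\in\fm$ for all $f\in\cR$. Then $\nabla h\equiv Ah$ modulo $\fm$ for all $h$, so the reduced pair $(\bar{A},\bar{B})$ over $\F$ satisfies the Kalman criterion. We use Heymann's lemma, with the proof of Hautus \cite{Hau}. After a permutation of the inputs, $x_{1}:=\bar{b}_{1}\neq0$. Choose $x_{i+1}=\bar{A}x_{i}+\bar{B}u_{i}$ outside the span of $x_{1},\ldots,x_{i}$ as long as this is possible. When the process stops, the span contains the image of $\bar{B}$ and is $\bar{A}$-invariant, hence it is $\F^{d}$. Choose $F\in\cR^{m\times d}$ with $\bar{F}x_{i}=u_{i}$ for $i<d$. For the pair $(A+BF,B)$ one has $\nabla^{k}b_{1}\equiv x_{k+1}$ for $k<d$, so $b_{1}$ is cyclic.

In both cases, Lemma \ref{Lemma_chain} now allows us to assume $A=J_{d}$ and $b_{1}=e_{d}$. It remains to show that every matrix $(M_{\mu}(J_{d},e_{d}),Z)$ is completable, where $Z$ is an arbitrary operator matrix with at least one column. For $d=1$ this follows from Lemma \ref{Lemma_columns}(ii).

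Let $d\geq2$. By Lemma \ref{Lemma_right} and Lemma \ref{Lemma_columns}(i) we may replace one column of $Z$ by $e_{1}$. Delete this column and the first row. The first column $(\mu^{2}\partial-1)e_{1}$ becomes zero, and the next $d$ columns form $M_{\mu}(J_{d-1},e_{d-1})$. Up to a permutation of columns, the result is $(M_{\mu}(J_{d-1},e_{d-1}),\tilde{Z})$, where $\tilde{Z}$ contains the zero column. Induction on $d$ and Lemma \ref{Lemma_columns}(ii) conclude the proof.
\end{proof}

\section{Equivalence to autonomous systems\label{Section4}}

In this section we pass from local rings to arbitrary differential algebras. The following proposition is a differential version of Quillen's patching argument \cite{Qui,Lam}. It is here that $\mu$ has to be a differential indeterminate, since the substitutions involve nonconstant elements of $\cR$.

\begin{proposition}
\label{Proposition_patch}Let $M(\mu)\in\cR\{\mu\}[\partial]^{d\times n}$ be completable over $\cR_{\fm}\{\mu\}[\partial]$ for every maximal ideal $\fm$ of $\cR$. Then $M(1)=M(0)H$ for some $H\in\GL_{n}(\cR[\partial])$.
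\end{proposition}

\begin{proof}
Let $\nu$ be a second differential indeterminate. Denote by $\mathfrak{a}$ the set of all $a\in\cR$ for which there is $H_{a}(\mu,\nu)\in\GL_{n}(\cR\{\mu,\nu\}[\partial])$ with
\[
M(\mu)H_{a}(\mu,\nu)=M(\mu+a\nu).
\]
This set is an ideal. It contains $0$, and for $a,b\in\mathfrak{a}$ and $f\in\cR$ one may take $H_{fa}:=H_{a}(\mu,f\nu)$ and $H_{a+b}:=H_{a}(\mu,\nu)H_{b}(\mu+a\nu,\nu)$. We will show that $\mathfrak{a}$ lies in no maximal ideal. Then $1\in\mathfrak{a}$, and the substitution $\mu=0$, $\nu=1$ gives the assertion.

Let $\cI\subset\cR\{\mu,\nu\}$ be the ideal generated by $\nu,\nu^{\prime},\ldots$, which is the kernel of the substitution $\nu=0$. For $a\in\cR$ let $\sigma_{a}$ be the substitution $\nu\mapsto a\nu$. By the Leibniz rule, $(s^{r+1}\nu)^{(j)}\in s\cI$ for $s\in\cR$ and $j\leq r$. Consider a finite sum $\varphi=\sum_{i}c_{i}\varphi_{i}$, where the $c_{i}$ lie in $\cR$ or in $\cR_{\fm}$ and the $\varphi_{i}\in\cI$ are monomials involving derivatives of order at most $r$. Then
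\begin{equation}
\sigma_{s^{r+1}}(\varphi)=\sum\nolimits_{i}(sc_{i})\psi_{i}\quad\text{with }\psi_{i}\in\cI. \label{dilate}
\end{equation}

Fix $\fm$, and let $G(\mu)$ be invertible over $\cR_{\fm}\{\mu\}[\partial]$ with $M(\mu)G(\mu)=(I_{d},0)$. The matrices
\[
H^{+}:=G(\mu)G(\mu+\nu)^{-1}\quad\text{and}\quad H^{-}:=G(\mu+\nu)G(\mu)^{-1}
\]
are inverse to each other, equal $I_{n}$ for $\nu=0$, and satisfy $M(\mu)H^{+}=M(\mu+\nu)$. Let $s\in\cR\setminus\fm$ be a common denominator of the finitely many elements of $\cR_{\fm}$ occurring in $H^{\pm}-I_{n}$. By (\ref{dilate}) there is a power $a_{1}$ of $s$ such that the matrices $\sigma_{a_{1}}(H^{\pm})$ are the images of matrices $H_{1}^{\pm}$ over $\cR\{\mu,\nu\}[\partial]$ which equal $I_{n}$ for $\nu=0$.

The three matrices
\[
H_{1}^{+}H_{1}^{-}-I_{n},\quad H_{1}^{-}H_{1}^{+}-I_{n},\quad M(\mu)H_{1}^{+}-M(\mu+a_{1}\nu)
\]
vanish for $\nu=0$, so their entries are operators with coefficients in $\cI$. They also vanish over $\cR_{\fm}$. Hence the finitely many elements of $\cR$ occurring in them are annihilated by a single element of $\cR\setminus\fm$. By (\ref{dilate}) there is a power $a_{2}$ of this element such that $\sigma_{a_{2}}$ maps all three matrices to zero. Thus $\sigma_{a_{2}}(H_{1}^{+})$ is invertible and $M(\mu)\sigma_{a_{2}}(H_{1}^{+})=M(\mu+a_{1}a_{2}\nu)$. This shows that $a_{1}a_{2}\in\mathfrak{a}\setminus\fm$.
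\end{proof}

The next lemma contains the obstruction for a single input.

\begin{lemma}
\label{Lemma_single}Let $\cR$ be an integral domain and let the single-input pair $(A,b)$ satisfy the rank condition. If the right module $\ker M(A,b)\subset\cR[\partial]^{d+1}$ is generated by one element, then $b$ is cyclic.
\end{lemma}

\begin{proof}
The last components of the elements of $\ker M(A,b)$ form the annihilator of $b$ in the module $\cR^{d}$ of Lemma \ref{Lemma_rank}. By assumption this right ideal has the form $q\cR[\partial]$. By the rank condition, $1\mapsto b$ induces an isomorphism $\cR[\partial]/q\cR[\partial]\cong\cR^{d}$.

Since $\nabla^{N+1}b$ is a linear combination of $b,\ldots,\nabla^{N}b$, the right ideal $q\cR[\partial]$ contains a monic operator. Over a domain leading coefficients multiply, so the leading coefficient of $q$ is a unit. If $q$ has order $r$, division with remainder shows that $1,\partial,\ldots,\partial^{r-1}$ is an $\cR$-basis of the quotient. Hence $b,\nabla b,\ldots,\nabla^{r-1}b$ is a basis of $\cR^{d}$, and $r=d$.
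\end{proof}

The following theorem is the main result of this paper.

\begin{theorem}
\label{Theorem_main}Let $(A,B)\in\cR^{d\times d}\times\cR^{d\times m}$ be a pair over an arbitrary differential algebra $\cR$, and let $(A^{0},B^{0})\in\R^{d\times d}\times\R^{d\times m}$ be a controllable constant pair. Then the following properties are equivalent:

(i) The pair $(A,B)$ is equivalent to $(A^{0},B^{0})$ over $\cR$.

(ii) The matrix $M(A,B)$ is completable.

(iii) Either $m\geq2$ and the rank condition holds, or $m=1$ and $B$ is cyclic.

In this case there is $G\in\GL_{d+m}(\cR[\partial])$ with $M(A,B)G=M(A^{0},B^{0})$.
\end{theorem}

\begin{proof}
Assume (iii) with $m\geq2$. Replacing $A$ by $A-I_{d}$ replaces $\nabla$ by $\nabla-I_{d}$. Hence $(A-I_{d},B)$ satisfies the rank condition over $\cR$, and thus over every $\cR_{\fm}$. By Proposition \ref{Proposition_local}, we may apply Proposition \ref{Proposition_patch} to $M_{\mu}(A-I_{d},B)$. This gives
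\[
M(A,B)=(-I_{d},-B)H\quad\text{with }H\in\GL_{d+m}(\cR[\partial]),
\]
and (ii) follows.

Assume (iii) with $m=1$. By Lemma \ref{Lemma_chain} we may take $(A,B)=(J_{d},e_{d})$. The last $d$ columns of $M(J_{d},e_{d})$ form a triangular matrix with diagonal entries $-1$. It is invertible, so (ii) holds.

Assume (ii). Then $M(A,B)$ is right invertible, and the rank condition follows from Lemma \ref{Lemma_rank}. Let $m=1$, let $\fm$ be a maximal ideal, and put $\F=\cR/\fm$. The Taylor map $f\mapsto\sum_{k}(f^{(k)}\bmod\fm)z^{k}/k!$ is a homomorphism of differential algebras from $\cR$ to the domain $\F[[z]]$ with derivation $d/dz$. The image of $M(A,B)$ is completable, so its kernel is generated by one element. By Lemma \ref{Lemma_single} the image of $\det K_{d-1}$ is a unit in $\F[[z]]$, which means that $\det K_{d-1}\notin\fm$. As $\fm$ is arbitrary, $B$ is cyclic.

Finally, $(A^{0},B^{0})$ satisfies (iii) by the Kalman criterion, so $M(A^{0},B^{0})$ is completable. This yields the equivalence of (i) and (ii), and the last assertion.
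\end{proof}

For the zero derivation, the following corollary is a theorem of Quillen and Suslin (cf. \cite{Lam}). For general derivations it is false for rows of length two, as Example \ref{Example_single} shows.

\begin{corollary}
Let $\cR$ be a differential algebra. Every right invertible row over $\cR[\partial]$ of length at least three which has a monic entry is completable.
\end{corollary}

\begin{proof}
Let the row be $(q_{0},q_{1},\ldots,q_{m})$ with $q_{0}$ monic of order $d$. The case $d=0$ is trivial. For $d\geq1$ the module $\cR[\partial]/q_{0}\cR[\partial]$ has the $\cR$-basis $1,\partial,\ldots,\partial^{d-1}$. In these coordinates $\partial$ acts by $h\mapsto Ah-h^{\prime}$ for a companion matrix $A$. The classes of $q_{1},\ldots,q_{m}$ generate the module, so they are the columns of a matrix $B$ such that $(A,B)$ satisfies the rank condition.

Projection to the last $m$ components maps the kernel of the row and the kernel of $M(A,B)$ isomorphically onto the module of relations between these generators. By Theorem \ref{Theorem_main} this module is free of rank $m$. A right inverse of the row, followed by a basis of its kernel, forms the required invertible matrix.
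\end{proof}

\section{Floquet theory for control systems\label{Section5}}

This section returns to system (\ref{sys}). Since Theorem \ref{Theorem_main} makes no assumption on $\cR$, it can be applied to a system whose coefficients are indeterminates. This gives one formula for all systems.

\begin{theorem}
\label{Theorem_universal}Fix $d\geq1$, $m\geq2$, $N\geq0$, and a controllable pair $(A^{0},B^{0})\in\R^{d\times d}\times\R^{d\times m}$. There are $r\geq0$ and matrices $G_{0},\ldots,G_{r}$ and $H_{0},\ldots,H_{r}$, whose entries are real polynomials in $1/\Delta_{N}$ and in the entries of $A,\ldots,A^{(r)},B,\ldots,B^{(r)}$, with the following property.

Let $A$ and $B$ be smooth on an open interval $I$, with $\Delta_{N}(t)>0$ for all $t\in I$. Then (\ref{trafo}) is a bijection of $C^{\infty}(I,\R^{d+m})$ with inverse $\sum_{k}H_{k}(t)\,d^{k}/dt^{k}$, and $(x,u)$ solves (\ref{sys}) if and only if
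\begin{equation}
\dot{y}(t)=A^{0}y(t)+B^{0}w(t). \label{auto}
\end{equation}
\end{theorem}

\begin{proof}
Take the entries of $A$ and $B$ as differential indeterminates over $\R$. If $\Delta_{N}$ is the zero polynomial, no system satisfies the hypothesis. Otherwise let $\cR$ be the algebra of differential polynomials in these entries, with $\Delta_{N}$ inverted. The rank condition holds over $\cR$. Theorem \ref{Theorem_main} gives $G=\sum_{k}G_{k}\partial^{k}$ and $H=\sum_{k}H_{k}\partial^{k}$ with
\[
GH=HG=I_{d+m},\quad M(A,B)G=M(A^{0},B^{0}).
\]
Every smooth pair with $\Delta_{N}>0$ on $I$ defines a homomorphism of differential algebras $\cR\rightarrow C^{\infty}(I)$, which preserves these identities.
\end{proof}

\begin{corollary}
\label{Corollary_classes}Let $m\geq2$ and let (\ref{auto}) be controllable. In each of the following cases there is a transformation (\ref{trafo}) of (\ref{sys}) to (\ref{auto}) which, together with its inverse, has coefficients in the indicated class.

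(i) The matrices $A$ and $B$ are smooth and $T$-periodic, and for every $t$ there is $N$ with $\Delta_{N}(t)>0$. Then the coefficients are smooth and $T$-periodic.

(ii) One has $A(t)=\hat{A}(t\omega)$ and $B(t)=\hat{B}(t\omega)$, where $\hat{A}$ and $\hat{B}$ are analytic on the torus $\R^{l}/\mathbb{Z}^{l}$ and $\omega\in\R^{l}$ has rationally independent components, and (\ref{sys}) is controllable on some interval. Then the coefficients are analytic functions on this torus, evaluated at $t\omega$.

(iii) The matrices $A$ and $B$ and all their derivatives are bounded (resp., almost periodic), and $\inf_{t}\Delta_{N}(t)>0$ for some $N$. Then the coefficients and all their derivatives are bounded (resp., almost periodic).
\end{corollary}

\begin{proof}
Assertion (iii) is immediate from Theorem \ref{Theorem_universal}. In (i), the open sets $\{\Delta_{N}>0\}$ increase with $N$ and cover $[0,T]$, so one $N$ works for all $t$.

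For (ii), let $X(t)$ be the fundamental matrix of $\dot{x}=A(t)x$ with $X(0)=I_{d}$. Then
\begin{equation}
\frac{d^{k}}{dt^{k}}\left(X(t)^{-1}B(t)\right)=(-1)^{k}X(t)^{-1}\nabla^{k}B(t). \label{deriv}
\end{equation}
Let $W$ be the span of the columns of all $X(s)^{-1}B(s)$, $s\in\R$. By analyticity and (\ref{deriv}), the columns of all $\nabla^{k}B(t)$ span $X(t)W$. The same argument applies along every orbit of the linear flow on the torus. Hence the closed subset of the torus where all $\Delta_{N}$ vanish is invariant. Controllability gives $W=\R^{d}$, so this subset does not contain $0$. As every orbit is dense, it is empty. By compactness some $\Delta_{N}$ is positive on the whole torus, and Theorem \ref{Theorem_universal} applies.
\end{proof}

For analytic periodic systems no controllability assumption is needed. As in the real form of the classical Floquet theorem, the period may have to be doubled.

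\begin{theorem}
\label{Theorem_Floquet}Let $A$ and $B$ be analytic and $T$-periodic, and let $\cR$ be the algebra of real analytic $2T$-periodic functions. Let $\rho$ be the dimension of the span of the columns of all $\nabla^{k}B(t)$, $k\geq0$, which is independent of $t$.

(i) If $m\geq2$, then $(A,B)$ is equivalent over $\cR$ to a constant pair.

(ii) If $m=1$, then $(A,B)$ is equivalent over $\cR$ to a constant pair if and only if $B(t),\ldots,\nabla^{\rho-1}B(t)$ are linearly independent for every $t$.
\end{theorem}

\begin{proof}
Take $X$ and $W$ as in the preceding proof, so that $\rho=\dim W$. From $X(s+T)=X(s)X(T)$ one obtains $X(T)W=W$. Near each eigenvalue of $X(T)$ choose a branch of $\log(z^{2})$, real at the real eigenvalues and conjugate at conjugate ones. The functional calculus gives a real matrix $C$ which is a polynomial in $X(T)$ and satisfies $e^{2TC}=X(T)^{2}$. In particular, $CW\subset W$.

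The $2T$-periodic coordinate change $P(t)=e^{tC}X(t)^{-1}$ transforms $(A,B)$ into $(C,PB)$, and the columns of $P(t)B(t)$ lie in $W$. If $\rho=0$, this pair is constant. Otherwise, in a basis adapted to $W$, its operator matrix is
\begin{equation}
\begin{pmatrix}\partial-C_{11}&-C_{12}&-B_{1}\\ 0&\partial-C_{22}&0\end{pmatrix}, \label{block}
\end{equation}
where the second block row and column are absent if $\rho=d$. By (\ref{deriv}), the columns of all $\nabla^{k}B_{1}(t)$ span $\R^{\rho}$ for every $t$. By compactness, $(C_{11},B_{1})$ satisfies the rank condition over $\cR$. Hence $M(C_{11},B_{1})$ is right invertible, and column operations remove the block $C_{12}$. Applying Theorem \ref{Theorem_main} to $(C_{11},B_{1})$ proves (i). It also proves sufficiency in (ii), where the stated condition means that $B_{1}$ is cyclic.

For necessity in (ii), note that $\partial-C_{22}$ is injective on columns of operators. Hence the kernel of (\ref{block}) is isomorphic to $\ker M(C_{11},B_{1})$. For a constant single-input pair, the same observation applied to its Kalman decomposition, together with Theorem \ref{Theorem_main}, shows that the kernel is free of rank one. Equivalent pairs have isomorphic kernels, and $\cR$ is a domain. Thus Lemma \ref{Lemma_single} shows that $B_{1}$ is cyclic.
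\end{proof}

\section{Examples\label{Section6}}

The first example shows that derivatives of the controls cannot be avoided in (\ref{trafo}).

\begin{example}
Consider the scalar periodic system
\[
\dot{x}=(\sin t)u_{1}+(\sin2t)u_{2}.
\]
Here $\Delta_{1}>0$ everywhere. Since $B(t)$ vanishes exactly for $t\in\pi\mathbb{Z}$, no static transformation makes the system autonomous. With $s=\sin t$ and $c=\cos t$ put
\[
y=x+sc\,u_{2},\quad w_{2}=u_{1}+2(c-s)u_{2}+c\,\dot{u}_{2},\quad w_{1}=u_{2}+s\,w_{2}.
\]
Then $\dot{y}=su_{1}+2sc\,u_{2}+(1-2s^{2})u_{2}+sc\,\dot{u}_{2}=w_{1}$. The inverse transformation is obtained successively from
\[
u_{2}=w_{1}-s\,w_{2},\quad x=y-sc\,u_{2},\quad u_{1}=w_{2}-2(c-s)u_{2}-c\,\dot{u}_{2}.
\]
\end{example}

The second example, a periodic version of the well-known system $\dot{x}=tu$ (cf. \cite{QR07}), shows that two inputs are needed.

\begin{example}
\label{Example_single}The system $\dot{x}=(\sin t)u$ has $\Delta_{1}=1$, so the row $(\partial,-\sin t)$ is right invertible. Any equivalent constant pair would therefore be controllable. Since $\sin t$ has zeros, Theorem \ref{Theorem_main} shows that the row is not completable and that no such pair exists, even over $C^{\infty}(\R)$.
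\end{example}

\section{Global flatness of quasi-affine systems\label{Section7}}

In this section we consider (\ref{qa}) with $u(t)\in\R^{m}$ and $v(t)\in V$, where $V\subset\R^{p}$ is open and convex and $A$ and $B$ are smooth on $V$. This includes the matrices $A(v)=A_{0}+\sum_{i}v_{i}A_{i}$ of \cite{CSS}.

\begin{definition}
System (\ref{qa}) is globally flat if there are an open set $Y\subset\R^{m+p}$, an integer $r$, and smooth maps $h$ and $g$, defined for all values of their arguments with $v\in V$ and $y\in Y$, such that
\[
y=h(x,u,\ldots,u^{(r)},v,\ldots,v^{(r)})\quad\text{and}\quad(x,u,v)=g(y,\ldots,y^{(r)})
\]
are, on every open interval, mutually inverse bijections between the smooth solutions of (\ref{qa}) and the smooth curves in $Y$.
\end{definition}

Every smooth curve $v$ in $V$ gives a linear system (\ref{sys}), and we write $\Delta_{N}^{v}$ for the corresponding determinant in (\ref{KN}).

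\begin{theorem}
\label{Theorem_qa}For every $m\geq1$ the following properties are equivalent:

(i) The quasi-affine system (\ref{qa}) is globally flat.

(ii) There is $N$ such that $\Delta_{N}^{v}(t)>0$ for all smooth curves $v$ in $V$ and all $t$.

In this case one may take $Y=\R^{m}\times V$ and $y=(\hat{y},v)$, where $\hat{y}$ is linear in $x$, $u$, and the derivatives of $u$.
\end{theorem}

\begin{proof}
Assume (ii). Let $\cR$ be the algebra of smooth functions of finitely many of the variables $(v,v^{\prime},v^{\prime\prime},\ldots)\in V\times\R^{p}\times\R^{p}\times\cdots$, with the total derivative as derivation. Every finite jet is the jet of a smooth curve in $V$. Hence $\Delta_{N}$ is a unit in $\cR$, and the rank condition holds. We claim that $M(A,B)$ is completable. For $m\geq2$ this is Theorem \ref{Theorem_main}.

For $m=1$ we use the dual of an argument for uniformly observable systems (cf. Gauthier and Kupka \cite{GK}). If a row $\xi(t)$ solves $\dot{\xi}=-\xi A(v)$, then $\frac{d}{dt}(\xi f)=-\xi\nabla f$ for every smooth column $f$. Thus (ii) implies the following property:
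\begin{equation}
\begin{array}{l}
\text{if }v\text{ is a smooth curve in }V\text{ on an open interval,}\\
\dot{\xi}=-\xi A(v)\text{, and }\xi B(v)\equiv0\text{, then }\xi\equiv0.
\end{array} \label{dual}
\end{equation}
We show by induction on $d$ that (\ref{dual}) implies completability. Constant curves show that $B(v)\neq0$ for all $v$, which settles the case $d=1$.

Let $d\geq2$ and suppose that the line $\R B(v)$ is not constant. Then there are $v_{0}\in V$, $\zeta\in\R^{p}$, and a row $\xi_{0}$ with $\xi_{0}B(v_{0})=0$ and $\xi_{0}DB(v_{0})\zeta\neq0$. The implicit function theorem gives a smooth function $s(\xi)$ near $\xi_{0}$ with $s(\xi_{0})=0$ and $\xi B(v_{0}+s(\xi)\zeta)=0$. The local solution of $\dot{\xi}=-\xi A(v_{0}+s(\xi)\zeta)$ through $\xi_{0}$ contradicts (\ref{dual}).

Hence, in a suitable constant basis, $B(v)=\beta(v)e_{d}$ with $\beta$ nowhere zero. Write the first $d-1$ rows of $A$ as $(\tilde{A},\tilde{b})$, where $\tilde{b}$ is a column. The pair $(\tilde{A},\tilde{b})$ satisfies (\ref{dual}), since a counterexample $\tilde{\xi}$ for it gives the counterexample $(\tilde{\xi},0)$ for $(A,B)$. Deleting the last row and the last column of $M(A,B)$ leaves $M(\tilde{A},\tilde{b})$. The induction hypothesis and Lemma \ref{Lemma_columns}(ii) prove the claim.

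Now let $M(A,B)G=(I_{d},0)$ with $G$ invertible. For every smooth $v$, the pair $(x,u)$ solves (\ref{qa}) if and only if
\[
\binom{x}{u}=G\binom{0}{\hat{y}}
\]
for a smooth curve $\hat{y}$ in $\R^{m}$. This curve is unique and is obtained by applying the last $m$ rows of $G^{-1}$ to $(x,u)$. Eliminating the derivatives of $x$ by means of (\ref{qa}), we obtain (i) and the last assertion.

Conversely, assume (i). Fix a smooth curve $v$ and let $\bar{y}$ correspond to the solution $(0,0,v)$. Linearizing the $x$- and $u$-components of $g$ along $\bar{y}$ gives operators $\Phi=\sum_{k\leq r}\Phi_{k}(t)\partial^{k}$ and $\Psi=\sum_{k\leq r}\Psi_{k}(t)\partial^{k}$. For every smooth $\eta$, the map $g$ sends $\bar{y}+\varepsilon\eta$ to a solution, locally in $t$ and for small $\varepsilon$. Differentiate (\ref{qa}) at $\varepsilon=0$. The variation of $v$ does not contribute, because $x=0$ and $u=0$. Hence $(\partial-A(v))\Phi=B(v)\Psi$. By (\ref{basic}) this gives
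\[
\Phi_{r}=0\quad\text{and}\quad\Phi_{k-1}=\nabla\Phi_{k}+B(v)\Psi_{k}\quad\text{for }1\leq k\leq r.
\]
By downward induction, the columns of $\Phi_{k}$ are linear combinations, with smooth coefficients, of the columns of $K_{r-k}$.

Let $(x,u)$ be any solution of the linear system for $v$. Then $(\varepsilon x,\varepsilon u,v)$ solves (\ref{qa}) and corresponds to a curve $y^{\varepsilon}$ with $y^{0}=\bar{y}$. Differentiation at $\varepsilon=0$ gives $x=\Phi\eta$ with $\eta=\partial_{\varepsilon}y^{\varepsilon}|_{\varepsilon=0}$. So $x(t)$ lies in the image of $K_{r}(t)$. Since $x(t)$ can be prescribed arbitrarily, $\Delta_{r}^{v}(t)>0$. This proves (ii) with $N=r$.
\end{proof}

\begin{example}
Consider, with $V=\R$,
\[
\dot{x}_{1}=u_{1},\quad\dot{x}_{2}=x_{1}+vu_{1}+v^{2}u_{2}.
\]
The rank of $K_{0}$ drops for $v=0$, and the rank of $K_{1}$ drops for $(v,\dot{v})=(0,1)$. At such points $\nabla^{2}b_{2}=2e_{2}$, so condition (ii) holds with $N=2$. Put
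\[
a=1-\dot{v}+\dot{v}^{2}+v\ddot{v},\quad w=u_{2}-\tfrac{1}{2}\dot{u}_{1},
\]
and define
\[
y_{1}=x_{2}+(v\dot{v}-v)x_{1}-\tfrac{1}{2}v^{2}u_{1},\quad y_{2}=aw-v^{2}x_{1}.
\]
A computation gives $\dot{y}_{1}=ax_{1}+v^{2}w$. Since $a^{2}+v^{4}$ never vanishes, $x_{1}$ and $w$ are smooth functions of $\dot{y}_{1},y_{2},v,\dot{v},\ddot{v}$. Then $u_{1}$, $u_{2}$, and $x_{2}$ are recovered in turn. Thus $(y_{1},y_{2},v)$ is a global flat output.
\end{example}

\end{document}
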